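# Sharp trade-off between numbers of units and sizes of output weights in shallow networks classifying random Boolean functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-hidden-layer perceptron network computing a randomly chosen function on $\{0,1\}^d$ is known to need many units or large output weights. The rate at which one of these resources replaces the other is determined for classification with unit margin. Let the $\ell_1$-norm of the output weights be bounded by $V\ge d^K2^{d/2}$, where $K$ depends only on a tolerance $\varepsilon>0$. It is proved that, for large $d$ and almost every $\{-1,1\}$-valued function, the least number of perceptrons is within a factor $1\pm\varepsilon$ of
$$\frac{2^d}{d\,\min\{d,\ \log_2(V^2/2^d)\}}.$$
For $V\le 2^d$, the same formula holds for every nondecreasing sigmoidal activation, even when Gaussian kernel units are also allowed. The upper bound comes from a general theorem on nearly isotropic dictionaries whose elements rarely overlap.

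**Keywords:** Shallow networks; Model complexity; Output weights; Perceptrons; Margin; Hyperplane sections

## 1. Introduction

The cost of a *shallow* (one-hidden-layer) network is commonly measured in two ways. One is the number $n$ of hidden units, which enters the classical estimates of capacity [1–3]. The other is the sum $V$ of the absolute values of the output weights, which controls rates of approximation [4] and generalization of large-margin classifiers [5].

Kůrková and Sanguineti [6] studied the two measures together by means of variational norms. They proved that almost every $\{-1,1\}$-valued function on a large domain forces a shallow network to have many units, large output weights, or both. This alternative does not tell which pairs $(n,V)$ suffice, or how many units can be saved by allowing larger weights.

On the Boolean cube, the two ends of the range are fairly well understood. The argument of [6] shows that a random function needs $V\ge 2^{d/2}/(2d)$, and expansion in parities achieves $V=O(d2^{d/2})$ with up to $2^d$ units. With unrestricted weights, counting shows that $\Omega(2^d/d^2)$ units are needed (see [7, Corollary 2.1]). Recently Johnston [8], improving on [9], proved that every subset of the cube has an exact cover by $O(2^d/d^2)$ hyperplanes. This gives networks whose width has the optimal order. For a random function, however, their total output weight has order $2^d/d^2$, almost the square of the minimum.

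Bubeck et al. [10] controlled the width and a weight norm simultaneously, up to polylogarithmic factors, for ReLU networks approximately fitting polynomially many well-dispersed points. In our setting, the entire variation of the width lies inside factors that are polylogarithmic in the size of the domain.

In this paper we determine the trade-off, including its leading constant. We consider networks $g$ satisfying $f(x)g(x)\ge1$ at every point of $\{0,1\}^d$. For every $\varepsilon>0$ there is $K$ such that, for large $d$ and $V\ge d^K2^{d/2}$, the least number of perceptrons needed for almost every $f$ is
$$(1\pm\varepsilon)\,\frac{2^d}{ds},\qquad s=\min\{d,\ \log_2(V^2/2^d)\}. \tag{1}$$
Thus each input weight stores $s$ bits of the function. Doubling the output weights adds two bits to every input weight, until $V$ reaches $2^d$. In particular, for every fixed $\alpha>1/2$, weight $2^{\alpha d}$ already allows the optimal order $2^d/d^2$ of the number of units.

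For $V\le2^d$, we extend (1) to sigmoidal perceptrons and to their combinations with Gaussian units, a model suggested in [6]. On random subsets of the cube with at least $d^K$ points, we obtain the corresponding formula within a factor of about two.

The lower bound in (1) is the easier half. It combines Haussler's packing bound [11] with sampling inside a net, an idea of Makovoz [12].

The main contribution is the upper bound. We construct a random network with the number of units given by (1), whose signs can be coupled to agree with a uniformly random function at nearly all points. Related results are known for sparse superposition codes [13,14], whose dictionaries have independent random entries. The dictionary of perceptrons is fixed and has no such independence, so we develop an argument that needs only covariances, small entries and pairwise overlaps. It draws on stochastic localization [15], soft covering [16] and Marton's transportation inequality [17].

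Section 2 fixes notation and recalls the tools. Section 3 proves lower bounds on numbers of units. Section 4 gives the construction for general dictionaries, and Section 5 verifies its assumptions for hyperplane sections of the cube. The trade-off is derived in Section 6 and discussed in Section 7.

## 2. Preliminaries

Let $X$ be a finite set with $\operatorname{card}X=m$. We write $\mathcal F(X)$ for the real-valued and $\mathcal B(X)$ for the $\{-1,1\}$-valued functions on $X$. On $\mathcal F(X)$ we use the inner product $\langle f,g\rangle=\sum_xf(x)g(x)$, its norm $\|\cdot\|$, and the maximum norm $\|\cdot\|_\infty$. Products, absolute values and positive parts $(\cdot)_+$ are taken pointwise.

The symbol $\log$ means $\log_2$, and $C$ denotes absolute constants that may change between occurrences. The threshold implicit in "sufficiently large" depends only on $\varepsilon$.

For a *dictionary* $G\subset\mathcal F(X)$, let
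$$\operatorname{span}_{n,V}G:=\Big\{\sum_{i=1}^nw_ig_i\ \Big|\ g_i\in G,\ \sum_{i=1}^n|w_i|\le V\Big\}.$$
We call $\sum_i|w_i|$ the *weight* of a network. A function $g$ *classifies* $f\in\mathcal B(X)$ if $f(x)g(x)\ge1$ for all $x\in X$. We denote by $n_G(f,V)$ the least $n$ for which some element of $\operatorname{span}_{n,V}G$ classifies $f$, and set $n_G(f,V)=\infty$ if there is none. The value $V=\infty$ is allowed.

For $X\subset\mathbb R^d$ and a nondecreasing $\sigma:\mathbb R\to[0,1]$, let
$$G_\sigma(X):=\{x\mapsto\sigma(v\cdot x+b)\mid v\in\mathbb R^d,\ b\in\mathbb R\}.$$
We call $\sigma$ *sigmoidal* if its limits at $-\infty$ and $+\infty$ are $0$ and $1$. The dictionary of *Heaviside perceptrons* is $H_d(X):=G_\vartheta(X)$, where $\vartheta$ is the characteristic function of $[0,\infty)$. It contains the constant $1$.

On $\{0,1\}^d$, the squared distance from any point of $\mathbb R^d$ is an affine function of $x$. Hence Gaussian kernel units with arbitrary centers and widths belong to $G_\sigma(\{0,1\}^d)$ for $\sigma(t)=\min\{e^t,1\}$.

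The first tool is Maurey's sampling argument [18].

**Lemma 2.1.** *Let $g=\sum_iw_ih_i$ with $\sum_i|w_i|\le V$. Consider functions $\tilde g=\frac Vk\sum_{l=1}^k\tilde h_l$, where each $\tilde h_l$ is zero or one of the functions $\pm h_i$.*

*(i) If all $\|h_i\|\le R$, then some $\tilde g$ satisfies $\|g-\tilde g\|\le VR/\sqrt k$.*

*(ii) If all $\|h_i\|_\infty\le1$ and $k>2V^2\ln(2m)$, then some $\tilde g$ satisfies $\|g-\tilde g\|_\infty\le1$.*

**Proof.** Draw the $\tilde h_l$ independently, taking $\operatorname{sgn}(w_i)h_i$ with probability $|w_i|/V$ and zero otherwise. Then $\mathrm E\tilde g=g$. Computing the variance gives (i). For (ii), Hoeffding's inequality bounds the probability of failure at each point by $2e^{-k/(2V^2)}<1/m$. □

The class $G_\sigma(X)$ has pseudo-dimension at most $d+1$. So Haussler's bound ([11]; see also [19, Chapters 11 and 18]) gives the following estimate.

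**Theorem 2.2.** *For $0<\gamma\le1$, the set $G_\sigma(X)$ contains a $\gamma$-net with at most $e(d+2)(2e/\gamma)^{d+1}$ elements with respect to the mean distance $\frac1m\sum_x|g(x)-h(x)|$.*

For probability measures $P,Q$ on $\mathcal B(X)$, let $W(Q,P)$ be the least expected Hamming distance over all their couplings. This is a jointly convex metric. Let $\mathrm{KL}(Q\|P)$ be the relative entropy, with natural logarithms.

**Theorem 2.3** (Marton [17])**.** *If $P$ is a product measure, then $W(Q,P)\le\sqrt{\frac m2\mathrm{KL}(Q\|P)}$.*

## 3. Lower bounds for networks with bounded output weights

In this section we count the functions that can be classified with given $n$ and $V$. The next theorem shows that a bound on $V$ limits the precision with which most hidden units need to be described.

**Theorem 3.1.** *Let $d\ge6$, let $X\subseteq\{0,1\}^d$ have $m$ points, and let $G$ be a union of at most $d$ dictionaries $G_\sigma(X)$. If $d\le n\le V^2\le4^d$, then at most $2^L$ functions $f\in\mathcal B(X)$ satisfy $n_G(f,V)\le n$, where*
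$$L=nd\Big(\log\frac{V^2}{n}+C\log d\Big)+Cm\frac{\log d}{d}.$$

**Proof.** Put $k=\lceil n/d\rceil$ and $\gamma=n/(d^3V^2)$. By Theorem 2.2, $G$ has a $\gamma$-net $G'$ and a $1/(dV)$-net $G''$ with
$$\log\operatorname{card}G'\le d\log(V^2/n)+Cd\log d,\qquad\log\operatorname{card}G''\le Cd^2.$$
Let $g=\sum_{i\le n}w_ig_i$ classify $f$ with weight at most $V$. Let $g_i'\in G'$ and $g_i''\in G''$ be nearest to $g_i$. We modify
$$g=\sum_iw_ig_i'+\sum_iw_i(g_i-g_i')$$
in three steps.

1. Round the coefficients of the first sum towards zero to multiples of $1/(nd)$.
2. Replace the second sum by $k$ sampled terms. As $\|g_i-g_i'\|^2\le\gamma m$, Lemma 2.1(i) gives an error of norm at most $V\sqrt{\gamma m/k}\le\sqrt m/d$.
3. Replace $g_i$ by $g_i''$ in the sampled terms.

Each step changes the function by at most $1/d$ in the mean distance. So the sign of the resulting function $\tilde g$ differs from $f$ at no more than $3m/d$ points. These points can be specified by $Cm(\log d)/d$ bits. The logarithm of the number of possible $\tilde g$ is at most
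$$n\big(\log\operatorname{card}G'+\log(2Vnd+1)\big)+k\big(\log(3n)+\log\operatorname{card}G''\big).$$
Since $k\le2n/d$ and $\log(2Vnd+1)\le Cd$, the statement follows. □

**Corollary 3.2.** *For every $\varepsilon\in(0,1)$ there is $K$ such that the following holds for sufficiently large $d$. Let $X\subseteq\{0,1\}^d$ have $m\ge d^K$ points, let $V\ge d^K\sqrt m$, and put $s=\log\min\{V^2/m,\,m\}$. Suppose either that $G=H_d(X)$, or that $G$ is as in Theorem 3.1 and $V\le m$. Then a uniformly random $f\in\mathcal B(X)$ satisfies*
$$\Pr\Big(n_G(f,V)\le(1-\varepsilon)\frac m{ds}\Big)\le2^{-\varepsilon m/2}.$$

**Proof.** Let $n=\lfloor(1-\varepsilon)m/(ds)\rfloor$ and note that $K\log d\le s\le d$. If $V\le m$, then $\log(V^2/n)\le s+3\log d$. For large $K$ and $d$, Theorem 3.1 gives $L\le(1-\varepsilon/2)m$.

If $V>m$, then $s=\log m$ and we use the classical count [1]. There are at most $2m^d$ Heaviside perceptrons on $X$. Linear combinations of $n$ fixed functions have at most $2m^n$ sign patterns without zeros. So at most $2(2m^{d+1})^n\le2^{(1-\varepsilon/2)m}$ functions are classified. □

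When $V$ is slightly below $\sqrt m$, no number of units suffices. This follows from the argument of [6]. If a network of weight $V$ classifies $f$, then $m\le V\max_{h\in H_d(X)}|\langle f,h\rangle|$. By the Chernoff Bound, this maximum is at most $2d\sqrt m$ with probability tending to one as $d\to\infty$.

## 4. Classification by well-spread dictionaries

In this section we prove an upper bound for general dictionaries. It applies when the elements are spread almost evenly over all directions and two of them overlap noticeably with probability at most $e^{-D}$. We show that each unit can then account for almost $D/\ln2$ random labels.

**Definition 4.1.** A finite set $G$ of unit vectors in $\mathcal F(X)$ is *$(D,\eta)$-spread* if there is a random unit vector $\phi$, taking finitely many values, such that

(a) $\Pr(\phi\notin G)\le\eta$;

(b) $\mathrm E\langle\phi,h\rangle^2\ge(1-\eta)\|h\|^2/m$ for all $h\in\mathcal F(X)$;

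(c) every $g\in G$ satisfies $\|g\|_\infty\le\eta$ and $\Pr(\langle|g|,|\phi|\rangle>\eta)\le e^{-D}$.

**Theorem 4.2.** *There is an absolute constant $K_0$ such that the following holds for every $\varepsilon\in(0,1/2)$ and sufficiently large $D$. Let $\ln m\le\varepsilon^2D/2$, let $G$ be $(D,D^{-K_0})$-spread, and put*
$$n=\Big\lfloor\frac{m\ln2}{(1-\varepsilon)^4D}\Big\rfloor,\qquad V=mD^{33}.$$
*Then a uniformly random $f\in\mathcal B(X)$ satisfies*
$$\mathrm E\min_{g\in\operatorname{span}_{n,V}G}\|(2-fg)_+\|^2\le mD^{-7}.$$

The proof needs two lemmas. The first replaces $\phi$ by a nearby vector that is exactly isotropic.

**Lemma 4.3.** *Let $G$ be $(D,\eta)$-spread and let $\rho=\eta^{1/4}\le1/20$. There is a finitely valued random pair $(\psi,\phi^*)$, with the same law as $(-\psi,-\phi^*)$, such that always*
$$\phi^*\in G\cup-G\cup\{0\},\quad\|\psi-\phi^*\|\le4\rho,\quad\|\psi\|\le2,\quad\|\psi\|_\infty\le5\rho.$$
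*Moreover, $\mathrm E\psi\psi^{\mathsf T}=I/m$, and an independent copy $\psi'$ satisfies $\Pr(\langle|\psi|,|\psi'|\rangle>10\rho)\le e^{-D}$.*

**Proof.** The eigenvalues $\lambda_i$ of $m\,\mathrm E\phi\phi^{\mathsf T}$ have average $1$ and are at least $1-\eta$. Put $A=(m\,\mathrm E\phi\phi^{\mathsf T})^{-1/2}$. Then $\|A\phi\|^2\le2$ and
$$\mathrm E\|A\phi-\phi\|^2=\frac1m\sum_i(1-\sqrt{\lambda_i})^2\le\frac1m\sum_i|1-\lambda_i|\le2\eta.$$
Let $\chi$ be the indicator of the event that $\phi\in G$ and $\|A\phi-\phi\|\le\rho$. Then $\Pr(\chi=0)\le3\rho^2$. So the positive semidefinite matrix $\mathrm E(1-\chi)(A\phi)(A\phi)^{\mathsf T}$ has trace at most $6\rho^2$. Let $\mu_i$ be its eigenvalues and $e_i$ corresponding orthonormal eigenvectors.

With independent uniform signs $\varsigma_0,\dots,\varsigma_m$, set
$$\phi^*=\varsigma_0\chi\phi,\qquad\psi=\varsigma_0\chi A\phi+\sum_{i=1}^m\varsigma_i\sqrt{\mu_i}\,e_i.$$
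Then $\mathrm E\psi\psi^{\mathsf T}=I/m$ and $\|\psi-\phi^*\|\le(1+\sqrt6)\rho$. The remaining claims follow from (c) and
$$\langle|\psi|,|\psi'|\rangle\le\langle|\phi^*|,|\phi^{*\prime}|\rangle+8\rho+16\rho^2.\qquad\square$$

The second lemma is an estimate of the soft covering type. It shows that a random perturbation of a product measure is, after averaging, very close to that measure.

**Lemma 4.4.** *Let $\theta,\ell\in(0,1/2]$. Let the variables $\xi(x)$, $x\in X$, be independent under $P$, with mean $0$ and variance $1$. Let $\beta,\beta'$ be independent copies of a finitely valued random vector such that*

- *$\mathrm E\beta=0$ and $\mathrm E\beta(x)\beta(x')=0$ for $x\ne x'$;*
- *$\|\beta\|^2\le2R$ and $|\beta(x)\xi(x)|\le\theta$ for all values of $\beta$, $\xi$ and $x$;*
- *$\Pr(\langle|\beta|,|\beta'|\rangle>\ell)\le\nu$.*

*Put $L_\beta=\prod_x(1+\beta(x)\xi(x))$ and $\Gamma=\sum_x(\mathrm E\beta(x)^2)^2$. Then the measure $Q$ with density $\mathrm E_\beta L_\beta$ with respect to $P$ satisfies*
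$$\mathrm{KL}(Q\|P)\le8\ell\,\Gamma+2\nu(R+R^2)+\theta^{-1}\big(\nu e^{R/(1-\theta)^2}\big)^\theta.$$

**Proof.** Call a pair $(\beta,\beta')$ *far* if $\langle|\beta|,|\beta'|\rangle\le\ell$, and *near* otherwise. For fixed $\beta$, split the density $\mathrm E_{\beta'}L_{\beta'}$ into the contributions $F_\beta$ and $N_\beta$ of far and near $\beta'$.

For $F,N\ge0$ we have $\ln(F+N)\le F-1+N^\theta/\theta$. For $N\le1$ this follows from $\ln(F+N)\le F+N-1$. For $N>1$ it follows from $\ln(F+N)\le F+\ln N$ and $\ln N\le(N^\theta-1)/\theta$. Put $y_x=\beta(x)\beta'(x)$, so that $\mathrm E_PL_\beta L_{\beta'}=\prod_x(1+y_x)$. Then
$$\mathrm{KL}(Q\|P)=\mathrm E_\beta\mathrm E_PL_\beta\ln(F_\beta+N_\beta)\le\Big(\mathrm E\,1_{\rm far}\prod_x(1+y_x)-1\Big)+\frac1\theta\,\mathrm E_\beta\mathrm E_PL_\beta N_\beta^\theta. \tag{2}$$

Put $S_1=\sum_xy_x$, $S_2=\sum_xy_x^2$ and $Y=S_1+(S_1^2-S_2)/2$. By the assumptions, $\mathrm ES_1=0$ and $\mathrm ES_1^2=\mathrm ES_2=\Gamma$. Hence $\mathrm EY=0$. Also $|Y|\le2R+2R^2$, because $\sum_x|y_x|\le2R$.

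On a far pair, the inequality $\ln(1+y)\le y-y^2/2+y^3/3$ gives $\prod_x(1+y_x)\le e^z$, where $z=S_1-S_2/2+\ell S_2/3$. Here $|z|\le2\ell\le1$ and $z^2\le S_1^2+2\ell S_2$. Using $e^z\le1+z+z^2/2+|z|^3$, we get
$$\prod_x(1+y_x)\le1+Y+4\ell(S_1^2+S_2).$$
As $\mathrm E1_{\rm far}Y=-\mathrm E1_{\rm near}Y$, the first term in (2) is at most $2\nu(R+R^2)+8\ell\Gamma$.

For the second term, let $r=1/(1-\theta)\le2$. For $|y|\le\theta$, Taylor's formula gives $(1+y)^r\le1+ry+\frac12r^2(r-1)y^2$. Hence $\mathrm E_PL_\beta^r\le e^{r^2(r-1)R}$. Since $\mathrm E_\beta\mathrm E_PN_\beta\le\nu$, Hölder's inequality yields
$$\mathrm E_\beta\mathrm E_PL_\beta N_\beta^\theta\le e^{r(r-1)R}\nu^\theta=(\nu e^{r^2R})^\theta.\qquad\square$$

To prove the theorem, we generate the network first and the labels afterwards. Units are added one at a time, and the conditional means of the labels move towards $\pm1$. Lemma 4.4 shows that the unconditional law of the labels hardly changes.

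**Proof of Theorem 4.2.** Put
$$\mu=D^{-8},\quad\kappa=\mu^6,\quad R=(1-\varepsilon)^3D,\quad\eta=D^{-K_0},\quad\rho=\eta^{1/4}.$$
Call a quantity *negligible* if it is at most $C\rho\kappa^{-C}$ for an absolute constant $C$. Only finitely many such bounds occur below. We choose $K_0$ so large that all of them are at most $\kappa^9$. By (c), $m^{-1/2}\le\eta$, so $m^{-1/2}$ is negligible. Let $(\psi,\phi^*)$ be given by Lemma 4.3.

*Step 1: the process.* Let $\Phi$ be the standard normal distribution function and let
$$u(t,y)=(1-\kappa)\Big(2\Phi\big(y/\sqrt{1+\kappa^2-t}\,\big)-1\Big),\qquad0\le t\le1.$$
Then $u_t+\frac12u_{yy}=0$, $u(0,0)=0$ and $|u_y|\le1/\kappa$.

We define times $t_j$ and functions $B_j,\pi_j\in\mathcal F(X)$, all equal to zero for $j=0$. Suppose that $t_j<1$. Set $\omega_j(x)=u_y(t_j,B_j(x))$ if $|\pi_j(x)|\le1-\kappa/2$, and $\omega_j(x)=0$ otherwise. Put
$$a_j=\frac{\omega_j}{\sqrt{1-\pi_j^2}},\qquad q_j(\psi)=\|a_j\psi\|^2+\kappa,\qquad\bar q_j=\frac{\|a_j\|^2}m+\kappa.$$
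Then $a_j^2\le2\kappa^{-3}$, the mean of $q_j(\psi)$ is $\bar q_j$, and both $q_j(\psi)$ and $\bar q_j$ lie in $[\kappa,9\kappa^{-3}]$.

Draw $(\psi_j,\phi_j^*)$ from the law of $(\psi,\phi^*)$ reweighted by the density $q_j(\psi)/\bar q_j$. Set
$$\tau_j=\min\Big\{\frac{2R}{m\bar q_j},\,1-t_j\Big\},\qquad c_j=\sqrt{\frac{m\tau_j\bar q_j}{q_j(\psi_j)}},\qquad\Delta_j=c_j\psi_j,$$
$$t_{j+1}=t_j+\tau_j,\qquad B_{j+1}=B_j+\Delta_j,\qquad\pi_{j+1}=\pi_j+\omega_j\Delta_j.$$
Stop at the first $T$ with $t_T=1$. We always have $T\le1+9m\kappa^{-3}/(2R)\le m\kappa^{-3}$.

Write $\mathrm E_j$ for the expectation given the first $j$ steps. The reweighted law is symmetric, and its density cancels the factor $\bar q_j/q_j$ in $c_j^2$. Therefore
$$\mathrm E_j\Delta_j=0,\qquad\mathrm E_j\Delta_j\Delta_j^{\mathsf T}=\tau_jI,\qquad\mathrm E_jc_j^2=m\tau_j,\qquad\sum_{j<T}\tau_j=1. \tag{3}$$
Moreover,
$$\|a_j\Delta_j\|^2+\kappa c_j^2\le2R,\quad\text{with equality for }j<T-1. \tag{4}$$
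Thus $c_j\le\sqrt{2R/\kappa}$ and $\|\Delta_j\|_\infty\le\delta:=5\rho\sqrt{2R/\kappa}$, which is negligible. It follows that $\tau_j\le\delta^2$ and, by induction, that $\|\pi_j\|_\infty\le1-\kappa/4$.

*Step 2: the number of steps.* Let $J(z)=\frac12[(1+z)\ln(1+z)+(1-z)\ln(1-z)]$. Then $0=J(0)\le J\le\ln2$ and $J''(z)=1/(1-z^2)$. The increments of $\pi_j$ are negligible and $1-\pi_j^2\ge\kappa/4$. So Taylor's formula gives
$$\sum_x\big[J(\pi_{j+1}(x))-J(\pi_j(x))\big]\ge\langle J'(\pi_j)\omega_j,\Delta_j\rangle+\frac{1-\kappa}2\|a_j\Delta_j\|^2.$$
Let $M$ be the sum over $j<T$ of the inner products on the right. Summing and using (4), we obtain
$$(1-\kappa)R(T-1)\le m\ln2+|M|+\kappa\sum_{j<T}c_j^2.$$
As $|J'(\pi_j)\omega_j|\le\kappa^{-2}$, (3) gives $\mathrm EM^2\le m\kappa^{-4}$, whence $\mathrm E|M|\le\kappa m$. Also $\mathrm E\sum_jc_j^2=m$. By Markov's inequality, the last two terms together exceed $\sqrt\kappa\,m$ with probability at most $2\sqrt\kappa$. So for large $D$,
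$$\Pr(T>n)\le2\sqrt\kappa. \tag{5}$$

*Step 3: the law of the labels.* Let $P_\pi$ be the product measure on $\mathcal B(X)$ with mean $\pi$. Condition on the first $j$ steps, with $j<T$. The density of $P_{\pi_{j+1}}$ with respect to $P_{\pi_j}$ at $f$ is $\prod_x(1+\beta(x)\xi(x))$, where
$$\beta=a_j\Delta_j,\qquad\xi=\frac{f-\pi_j}{\sqrt{1-\pi_j^2}}.$$

We apply Lemma 4.4 with $\theta=\varepsilon$. The assumptions on moments and on $\|\beta\|$ follow from (3) and (4), and $|\beta(x)\xi(x)|\le4\delta/\kappa^2$ is negligible. The reweighting density is at most $9\kappa^{-4}$, and $\tau_j\le2R/(m\kappa)$. By Lemma 4.3, we may therefore take
$$\ell=40R\kappa^{-4}\rho,\qquad\nu=81\kappa^{-8}e^{-D},$$
and we have $\Gamma=\tau_j^2\sum_xa_j(x)^4\le16R^2\kappa^{-8}/m$.

The first term in the bound of Lemma 4.4 is a negligible quantity divided by $m$. The other two are at most $\varepsilon^{-1}D^Ce^{-\varepsilon^2D}$. As $m\le e^{\varepsilon^2D/2}$, for large $D$ we get
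$$\mathrm{KL}(\mathrm E_jP_{\pi_{j+1}}\,\|\,P_{\pi_j})\le\kappa^8/m.$$
By Theorem 2.3, $W(\mathrm E_jP_{\pi_{j+1}},P_{\pi_j})\le\kappa^4$.

By convexity, consecutive measures in the sequence $\mathrm EP_{\pi_{\min(j,T)}}$ are at distance at most $\kappa^4$. The sequence starts at the uniform measure and reaches $\mathrm EP_{\pi_T}$ within $m\kappa^{-3}$ steps. So these two measures are at distance at most $\kappa m$.

Given the whole process, draw $\tilde f$ from $P_{\pi_T}$. Given $\tilde f$, draw $f$ according to an optimal coupling. Then $f$ is uniformly distributed and
$$\sum_x\Pr\big(f(x)\ne\tilde f(x)\big)\le\kappa m. \tag{6}$$

*Step 4: signs and margins.* Fix $x$ and omit it from the notation. Let $U$ solve $U_t+\frac12U_{yy}=0$, with its first four derivatives in $y$ bounded by $C\kappa^{-4}$. Then
$$U(t_{j+1},B_{j+1})-U(t_j,B_j)=U_y\Delta_j+\tfrac12U_{yy}(\Delta_j^2-\tau_j)+r_j,$$
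where the derivatives are evaluated at $(t_j,B_j)$ and $|r_j|\le C\kappa^{-4}\delta(\Delta_j^2+\tau_j)$. By (3), the middle terms are martingale differences with total variance at most $C\kappa^{-8}\delta^2$. Doob's inequality gives
$$\mathrm E\max_{j\le T}\Big|U(t_j,B_j)-U(0,0)-\sum_{i<j}U_y(t_i,B_i)\Delta_i\Big|\le C\kappa^{-4}\delta, \tag{7}$$
which is negligible.

First take $U=u$. Suppose that the maximum in (7) is at most $\kappa/2$. Since $|u|\le1-\kappa$, induction shows that each $\pi_j$ equals the sum in (7) and satisfies $|\pi_j|\le1-\kappa/2$. The opposite event has negligible probability. Hence
$$\mathrm E|\pi_T-u(1,B_T)|\le\kappa. \tag{8}$$

Next, for $\lambda\in\{\kappa,\mu\}$, take
$$U(t,y)=\frac{\lambda}{\sqrt{1+\lambda^2-t}}\exp\Big(-\frac{y^2}{2(1+\lambda^2-t)}\Big).$$
The sum in (7) has mean zero at time $T$, so
$$\mathrm Ee^{-B_T^2/(2\lambda^2)}\le2\lambda. \tag{9}$$
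In particular, $\Pr(|B_T|\le\mu)\le4\mu$. We also have $u(1,y)\operatorname{sgn}y\ge1-\kappa-e^{-y^2/(2\kappa^2)}$, where $\operatorname{sgn}0=1$. By (8) and (9),
$$\Pr(\tilde f\ne\operatorname{sgn}B_T)=\tfrac12\mathrm E(1-\pi_T\operatorname{sgn}B_T)\le2\kappa.$$

Finally, $\mathrm E_jB_{j+1}^4\le B_j^4+\tau_j(7B_j^2+1)$, and Doob's inequality gives $\mathrm E\max_jB_j^2\le4$. Thus $\mathrm EB_T^4\le29$. Sum the inequality
$$(\mu-fB_T)_+^2\le\mu^2\,1_{\{|B_T|\le\mu\}}+(\mu+|B_T|)^2\,1_{\{f\ne\operatorname{sgn}B_T\}}$$
over $x$. By (6) and the Cauchy–Schwarz inequality,
$$\mathrm E\|(\mu-fB_T)_+\|^2\le m(4\mu^3+C\sqrt\kappa)\le Cm\mu^3. \tag{10}$$

*Step 5: the network.* Put $g_0=\sum_{j<T}c_j\phi_j^*$. By symmetry, the vectors $c_j(\psi_j-\phi_j^*)$ are martingale differences. So (3) gives $\mathrm E\|B_T-g_0\|^2\le16\rho^2m$.

Let $g=2g_0/\mu$ if $T\le n$, and $g=0$ otherwise. The coefficients of $g$ are at most $2\mu^{-1}\sqrt{2R/\kappa}\le D^{33}$ in absolute value, and $n\le m$. Hence $g\in\operatorname{span}_{n,V}G$. By (5) and (10),
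$$\mathrm E\|(2-fg)_+\|^2\le8\mu^{-2}(Cm\mu^3+16\rho^2m)+8m\sqrt\kappa\le Cm\mu\le mD^{-7}.\qquad\square$$

## 5. Hyperplane sections of the Boolean cube

In this section we apply Theorem 4.2 to the dictionary $\Pi_d(X)$ of characteristic functions of the sets $\{x\in X\mid v\cdot x=b\}$, where $v\in\mathbb Z^d$ and $b\in\mathbb Z$.

We draw $v$ uniformly from $\{1,\dots,p\}^d$. If a set $A$ has affine dimension $r$, then
$$\Pr(v\cdot x\text{ is constant on }A)\le p^{-r}, \tag{11}$$
because on this event $r$ coordinates of $v$ are determined by the others.

The next lemma shows that only a small part of a typical section lies in any subspace of noticeably lower dimension, even when the section is exponentially sparse.

**Lemma 5.1.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds for sufficiently large $d$ and every positive integer $p\le2^{(1-\varepsilon)d}$. With probability at least $1-2^{-d}$, every set $A\subseteq\{0,1\}^d$ of affine dimension at most $(1-\varepsilon)d$ on which $v\cdot x$ is constant satisfies $\operatorname{card}A\le2^{(1-c)d}/p$.*

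**Proof.** Put $\Lambda=\max_{j\ge1}2\sqrt j\,2^{-\varepsilon j}$ and fix an integer $k$ with $12\Lambda k^{-\varepsilon/2}\le1/4$. Let $N_v$ be the number of $2k$-tuples of points of the cube such that
$$x_1+\dots+x_k=x_{k+1}+\dots+x_{2k} \tag{12}$$
and $v\cdot x_1=\dots=v\cdot x_{2k}$.

We first bound $\mathrm EN_v$. Write a tuple satisfying (12) as a $2k\times d$ matrix. Let $U\subset\mathbb R^{2k}$ be the span of its columns and the all-ones vector. The number of possible $U$ is at most a constant $C_k$. If $U$ has codimension $j$, then $j\ge1$ and the tuple has affine dimension $2k-1-j$. We claim that
$$\operatorname{card}(U\cap\{0,1\}^{2k})\le2^{2k-j}\cdot2\sqrt{j/k}. \tag{13}$$

Indeed, $U$ is described by expressing $j$ coordinates as linear forms in the other $2k-j$. This already proves (13) for $j>k$. Suppose that $j\le k$. The relation (12) holds on $U$ and involves all coordinates, so every free variable occurs in one of the forms. Hence some form has at least $k/j$ nonzero coefficients. By the Erdős–Littlewood–Offord inequality [20], a form with $h$ nonzero coefficients takes any given value on at most a fraction $h^{-1/2}$ of the Boolean vectors. Our form must equal $0$ or $1$, which gives (13).

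By (11), (13) and $p\le2^{(1-\varepsilon)d}$,
$$\mathrm EN_v\le C_k\max_j\,p^{-(2k-1-j)}\big(2^{2k-j}\cdot2\sqrt{j/k}\,\big)^d\le C_k\Big(\frac{2^d}p\Big)^{2k}\Big(\frac{2\Lambda}{\sqrt k}\Big)^d.$$
With probability at least $1-2^{-d}$, the number $N_v$ is at most $2^d$ times this bound.

Now let $A$ be a nonempty set as in the statement, and let $S$ be the sum of $k$ independent uniform points of $A$. The vector $S$ is determined by at most $(1-\varepsilon)d$ of its coordinates. Each coordinate is an integer variable with variance at most $k/4$, so its entropy is at most $\frac12\log(2\pi e(k/4+1/12))\le\log(3\sqrt k)$ (see [21]). By Jensen's inequality, two independent copies of $S$ coincide with probability at least $(3\sqrt k)^{-(1-\varepsilon)d}$. Therefore
$$(\operatorname{card}A)^{2k}\le(3\sqrt k)^{(1-\varepsilon)d}N_v\le C_k(2^d/p)^{2k}\big(12\Lambda k^{-\varepsilon/2}\big)^d\le(2^d/p)^{2k}\,2^{-d}$$
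for large $d$. We may take $c=1/(2k)$. □

We call a set $X\subseteq\{0,1\}^d$ with $m$ points *evenly distributed* if every affine subspace $L$ satisfies
$$\operatorname{card}(X\cap L)\le6m2^{-d}\operatorname{card}(L\cap\{0,1\}^d)+2d^2. \tag{14}$$
The whole cube is evenly distributed. So is a uniformly random $m$-point subset, with probability at least $1-2^{d-d^2}$. To see this, note that there are at most $2^{d(d+1)}$ nonempty sets $A=L\cap\{0,1\}^d$. For an integer $h$ exceeding the right side of (14),
$$\Pr\big(\operatorname{card}(X\cap A)\ge h\big)\le\binom mh(2^{-d}\operatorname{card}A)^h\le(e/6)^h\le2^{-2d^2}.$$

**Theorem 5.2.** *There is an absolute constant $K_1$ such that the following holds for every $\varepsilon\in(0,1/2)$ and sufficiently large $d$. Let $X\subseteq\{0,1\}^d$ be evenly distributed with $m$ points, and let $p$ be an integer with*
$$d^{K_1/\varepsilon}\le p\le\min\{md^{-K_1},\,2^{(1-\varepsilon)d}\}.$$
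*Put $n=\lfloor(1-\varepsilon)^{-6}m/(d\log p)\rfloor$ and $V=d^{K_1}\sqrt{mp}$. Then a uniformly random $f\in\mathcal B(X)$ satisfies*
$$\mathrm E\min_{g\in\operatorname{span}_{n,V}\Pi_d(X)}\|(2-fg)_+\|^2\le md^{-7}.$$

**Proof.** Put
$$K_1=8K_0+67,\qquad D=(1-\varepsilon)^2d\ln p,\qquad\eta=d^{-2K_0},\qquad\gamma=\eta^2/2.$$
For large $d$, we have $d\le D\le d^2$, $\eta\le D^{-K_0}$ and $\ln m\le\varepsilon^2D/2$.

Draw $v$ as above and, independently, a uniform point $x_0\in X$. Let
$$S=\{x\in X\mid v\cdot x=v\cdot x_0\},\qquad\phi=1_S/\sqrt{\operatorname{card}S}.$$
Call a section $S$ *good* if $\operatorname{card}S\ge\gamma m/(2dp)$ and every affine subspace of dimension at most $(1-\varepsilon)d$ contains at most $\gamma\operatorname{card}S$ of its points. Let $G$ consist of the normalized characteristic functions of good sections. We verify that $G$ is $(D,\eta)$-spread.

(a) The form $v\cdot x$ takes at most $2dp$ values. So $S$ is too small with probability at most $\gamma$. If $v$ satisfies the conclusion of Lemma 5.1, then by (14) every affine subspace of dimension at most $(1-\varepsilon)d$ contains at most
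$$6\cdot2^{-cd}m/p+2d^2\le\gamma^2m/(2dp)$$
points of $S$. Here we used $m/p\ge d^{K_1}$. Thus $\Pr(\phi\notin G)\le\gamma+2^{-d}\le\eta$.

(b) We have $m\,\mathrm E\phi(x)\phi(x')=\Pr(v\cdot x=v\cdot x')$. Put $\varphi(t)=\mathrm Ee^{2\pi itv_1}$. On the whole cube, the matrix of these probabilities is
$$\int_0^1\begin{pmatrix}1&\overline{\varphi(t)}\\ \varphi(t)&1\end{pmatrix}^{\otimes d}dt.$$
Parseval's identity gives $\int_0^1|\varphi|^2=1/p$. So the least eigenvalue of this matrix is at least
$$\int_0^1(1-|\varphi|)^d\ge1-d/\sqrt p\ge1-\eta.$$
The same bound holds for its principal submatrix indexed by $X$.

(c) Let $g\in G$ correspond to a good section $A$. A point is an affine subspace, so $\gamma\operatorname{card}A\ge1$ and $\|g\|_\infty\le\eta$. Moreover,
$$\langle g,\phi\rangle^2\le\operatorname{card}(A\cap S)/\operatorname{card}A.$$
Hence $\langle g,\phi\rangle>\eta$ implies $\operatorname{card}(A\cap S)>2\gamma\operatorname{card}A$.

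Put $r=\lfloor(1-\varepsilon)d\rfloor+1$. On this event, choosing points one at a time outside the affine hull of the previous ones gives at least $(\gamma\operatorname{card}A)^{r+1}$ affinely independent $(r+1)$-tuples in $A\cap S$. By (11), the expected number of such tuples is at most $(\operatorname{card}A)^{r+1}p^{-r}$. Since $\gamma^{-2}\le p^\varepsilon$,
$$\Pr(\langle g,\phi\rangle>\eta)\le\gamma^{-(r+1)}p^{-r}\le(\gamma^2p)^{-r}\le p^{-(1-\varepsilon)r}\le e^{-D}.$$

Theorem 4.2 now gives the stated error and number of terms. Removing the normalization of the sections leaves a weight of at most $mD^{33}\sqrt{2dp/(\gamma m)}\le d^{K_1}\sqrt{mp}$. □

## 6. Model complexities of perceptron networks

In this section we convert the networks of Theorem 5.2 into perceptron networks that classify every point. The remaining errors are corrected by sampling an expansion in parities, as in [22].

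**Lemma 6.1.** *Let $X\subseteq\{0,1\}^d$, $f\in\mathcal B(X)$, and let $g\in\mathcal F(X)$ satisfy $\|(2-fg)_+\|\le R$. Then there is a network $h$ with at most $36d^3R^2+1$ Heaviside perceptrons and weight at most $3dR$ such that $g+h$ classifies $f$.*

**Proof.** Put $r=f\cdot(2-fg)_+$, so that $f(g+r)\ge2$. Extend $r$ by zero to the cube and expand it in the parities $(-1)^{u\cdot x}$. By Parseval's identity and the Cauchy–Schwarz inequality, the coefficients have $\ell_1$-norm at most $\|r\|\le R$. Since
$$(-1)^{u\cdot x}=1+2\sum_{i=1}^d(-1)^i\vartheta(u\cdot x-i),$$
the function $r$ is a combination of perceptrons of weight at most $3dR$. Lemma 2.1(ii) gives a network $h$ of the stated size with $\|h-r\|_\infty\le1$. □

The next theorem is our main result. A hyperplane section is a difference of two perceptrons, which would cost a factor of two. We avoid this loss by placing all the subtracted perceptrons in one space of small dimension.

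**Theorem 6.2.** *For every $\varepsilon\in(0,1)$ there is $K$ such that the following holds for sufficiently large $d$. Let $d^K2^{d/2}\le V\le\infty$ and put $s=\min\{d,\log(V^2/2^d)\}$. Then, with probability at least $1-2/d$, a uniformly random $f\in\mathcal B(\{0,1\}^d)$ satisfies*
$$(1-\varepsilon)\frac{2^d}{ds}\le n_{H_d(\{0,1\}^d)}(f,V)\le(1+\varepsilon)\frac{2^d}{ds}.$$

**Proof.** By Corollary 3.2, the lower bound fails with probability less than $1/d$.

For the upper bound, choose $\theta\in(0,1/4)$ with $(1-\theta)^{-6}(1-2\theta)^{-1}<1+\varepsilon/2$. Put
$$l=\lceil3\log d\rceil,\qquad d'=d-l,\qquad p=\lfloor2^{(1-2\theta)s}\rfloor.$$
We have $2K\log d\le s\le d$. So for large $K$ and $d$, Theorem 5.2 applies to the cube $\{0,1\}^{d'}$, with this $p$ and with $\theta$ in place of $\varepsilon$.

Write $x=(y,z)\in\{0,1\}^{d'}\times\{0,1\}^l$. For each $z$, take a minimizing network from Theorem 5.2 for $f(\cdot,z)$. Together these networks define
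$$g(y,z)=\sum_{i=1}^{n_0}w_i\,1_{\{v_i\cdot y=b_i\}}\,1_{\{z=z_i\}},$$
with integer $v_i$ and $b_i$. For large $K$ and $d$,
$$n_0\le\frac{2^d}{(1-\theta)^6d'\log p}\le\Big(1+\frac\varepsilon2\Big)\frac{2^d}{ds}$$
and, since $2^{(d+s)/2}\le V$,
$$\sum_i|w_i|\le2^ld^{K_1}\sqrt{2^{d'}p}\le2d^{K_1+3}\,2^{-\theta s}\,2^{(d+s)/2}\le V/4.$$
Also $\mathrm E\|(2-fg)_+\|^2\le2^d(d')^{-7}\le2^{d+1}d^{-7}$. So with probability at least $1-1/d$,
$$\|(2-fg)_+\|^2\le2^{d+1}d^{-6}. \tag{15}$$

The Hamming distance $\operatorname{dist}(z,z_i)$ is an affine function of $z$ with values in $\{0,\dots,l\}$. Checking the three possible signs of the integer $v_i\cdot y-b_i$, we get
$$1_{\{v_i\cdot y=b_i\}}1_{\{z=z_i\}}=\vartheta\big((l+1)(v_i\cdot y-b_i)-\operatorname{dist}(z,z_i)\big)-\vartheta(v_i\cdot y-b_i-1).$$

The subtracted perceptrons depend only on $y$, so they lie in a space of dimension $2^{d'}$. Their combination can be rewritten with at most $2^{d'}$ of them without increasing its weight. Indeed, while the perceptrons in use are linearly dependent, we can move the coefficients along a dependence, in a direction that does not increase the $\ell_1$-norm, until one coefficient vanishes.

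Thus $g$ is computed by at most $n_0+2^d/d^3$ perceptrons with weight at most $V/2$. By (15) and Lemma 6.1, a further $72\cdot2^d/d^3+1$ perceptrons of weight at most $V/2$ complete it to a network classifying $f$. Since $s\le d$, the number of units beyond $n_0$ is $o(2^d/(ds))$. □

For example, fix $\alpha\in(1/2,1]$ and take $V=2^{\alpha d}$. Then for almost every function the least number of units is
$$(1+o(1))\,\frac{2^d}{(2\alpha-1)\,d^2}.$$
Reducing the weight from $2^d$ to $2^{3d/4}$ therefore asymptotically doubles the number of units.

The next corollary shows that the formula is insensitive to the activation function.

**Corollary 6.3.** *Let $\sigma$ be a nondecreasing sigmoidal function. Let $G$ be either $G_\sigma(\{0,1\}^d)$ or its union with the Gaussian kernel units of all centers and widths. Then Theorem 6.2 holds with $G$ in place of $H_d(\{0,1\}^d)$, for $d^K2^{d/2}\le V\le2^d$.*

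**Proof.** The lower bound follows from Corollary 3.2 and the remark on Gaussian units in Section 2.

For the upper bound, apply Theorem 6.2 with $V/2$ and $\varepsilon/2$, and double the network. This gives margin $2$ and replaces $s$ by $s-2=(1-o(1))s$. On a finite domain, every Heaviside perceptron is a uniform limit of elements of $G_\sigma$. Replacing each unit by a sufficiently close such element leaves margin at least $1$. □

Our last estimate concerns domains that may be much smaller than the cube. In particular, it applies to almost all $m$-point sets of Boolean data with $m\ge d^K$.

**Theorem 6.4.** *For every $\varepsilon\in(0,1)$ there is $K$ such that the following holds for sufficiently large $d$. Let $X\subseteq\{0,1\}^d$ be evenly distributed with $m\ge d^K$ points, let $V\ge d^K\sqrt m$, and put $s=\log\min\{V^2/m,\,m\}$. Then, with probability at least $1-2/d$, a uniformly random $f\in\mathcal B(X)$ satisfies*
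$$(1-\varepsilon)\frac m{ds}\le n_{H_d(X)}(f,V)\le(2+\varepsilon)\frac m{ds}.$$

**Proof.** The lower bound is Corollary 3.2. For the upper bound, apply Theorem 5.2 with a small $\theta$ in place of $\varepsilon$ and with $p=\lfloor2^{(1-2\theta)s}\rfloor$. Its assumptions hold for large $K$, because $K\log d\le s\le\log m\le d$.

Writing each section as a difference of two perceptrons gives a network $g$ with at most $(2+\varepsilon/2)m/(ds)$ units and weight at most $2d^{K_1}\sqrt{mp}\le V/2$. With probability at least $1-1/d$, we have $\|(2-fg)_+\|^2\le md^{-6}$. Lemma 6.1 then adds at most $36m/d^3+1=o(m/(ds))$ units, of weight at most $V/2$. □

## 7. Discussion

For random functions on the Boolean cube, we replaced the alternative "many units or large weights" of [6] by an asymptotically exact relation. Below weight $2^{d/2}/(2d)$, no number of perceptrons suffices. Between $d^K2^{d/2}$ and $2^d$, the required number is inversely proportional to $\log(V^2/2^d)$. Beyond $2^d$, larger weights bring no further saving to first order. The range of $V$ left undecided has endpoints that differ by a polynomial factor in $d$.

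The proofs explain why output weights affect the information stored in input weights. A network with weight $V$ can make use of differences of perceptrons supported on a fraction of about $2^d/V^2$ of the cube. Locating a hyperplane to this precision takes about $\log(V^2/2^d)$ bits per coordinate. Theorem 3.1 shows that finer precision does not help, and Theorem 6.2 shows that almost all of these bits can be used.

Combining perceptrons with kernel units was proposed in [6] as a way to reduce model complexity. By Corollary 6.3, adding Gaussian units gives no first-order gain for random functions when $d^K2^{d/2}\le V\le2^d$. In this range, an advantage of such networks must come from the structure of particular tasks.

Several questions remain open. Our upper bounds hold for almost all functions, and we do not know whether the hardest function obeys the same formula. They concern classification with unit margin. The lower bounds also apply to exact representations, but we have no matching construction for these. On general evenly distributed domains, a factor of two remains between the bounds. Finally, the coupling in Section 4 proves existence and does not provide an efficient learning algorithm.
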